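\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\MTE}{\Delta^{\mathrm{MTE}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\sD}{\mathsf D}

\begin{document}

\title{\textbf{Marginal treatment effects without instruments, linearity, or separability: a necessary and sufficient condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Wang, Zhang, and Zhou identify the marginal treatment effect (MTE) without an instrumental variable (IV) by assuming that mean potential outcomes are linear in the covariates and additively separable from the unobserved resistance to treatment. We replace both assumptions by an arbitrary list of vanishing partial derivatives, such as the absence of certain interactions, and characterize identification for a given propensity score. The criterion is a rank condition on one finite matrix formed from derivatives of the propensity score. It is sufficient and gives the MTE in closed form. For every analytic propensity score that depends on all covariates, it is also necessary, outside a null set, for identification from local data. Under monotonicity or separability we find the exact set of points at which the MTE is then identified. For a class of second-order restrictions that includes the linear separable model and nonparametric additive models, third derivatives decide global identification, without analyticity.
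\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) of \citet{hv99,hv05} is the mean effect of a treatment among individuals with given covariates and a given unobserved resistance to treatment. Its identification ordinarily rests on an instrumental variable (IV), and credible instruments are scarce. \citet{pwzz} showed that the MTE can be identified without one. Their Theorem 1 combines nonlinearity and support conditions on the propensity score with two restrictions on outcomes. Their Assumption L makes mean potential outcomes linear in the covariates. Their Assumption CMI makes the MTE curves of all covariate groups parallel. The first restriction matters in practice: in their simulations, an omitted quadratic or exponential term biases the estimates substantially. The second excludes every interaction between observed and unobserved characteristics.

In this paper we ask exactly when the MTE remains identified once these restrictions are relaxed. Exclusion, linearity, and separability all say that certain partial derivatives of the mean potential outcomes vanish. We allow any list of such derivatives. The list may leave outcomes nonparametric in every covariate, and it may let every covariate interact with the resistance to treatment. We then determine whether the list identifies the MTE at the propensity score that is actually observed.

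We obtain three results. First, a rank condition on the propensity score gives the MTE at the margin of participation as an explicit combination of derivatives of observed regressions. For analytic propensity scores the condition is necessary for identification from local data, outside a null set. Moreover, it only has to be checked up to an order that depends on the list and not on the propensity score. Second, we describe the exact region of covariate and resistance values to which identification extends, when the propensity score is monotone or outcomes are separable. Third, for two broad classes of models we show that the condition is necessary even when the whole distribution of the data is used. In one of these classes only three derivatives are involved, often at a single point. The price of this generality is more smoothness than \citet{pwzz} assume, together with a rectangular support.

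Using nonlinearity of the first stage in place of an instrument is an old idea. \citet{gw} and \citet{gzb} develop it for models with a constant treatment effect, and \citet{stewart} shows how sensitive constructed instruments are to misspecification of the outcome equation. Interactions have also long served as instruments \citep[e.g.,][]{card,bh}. \citet{bb} give a nonparametric foundation for this practice with one excluded and one exogenous variable, and the fuzzy difference-in-differences design uses a ratio of double differences \citep{dcdh}. One of our formulas is an infinitesimal ratio of this type. Its directions are chosen so that neither exclusion nor homogeneity of effects is needed.

The closest results concern sample selection models without exclusion, beginning with \citet{heckman}. \citet{ejl} treat a linear index with an unknown link. \citet{pz} and \citet{kl} treat partially linear models, and \citet{kim} treats several layers of selection. In partially linear models the exact condition is the residual rank condition of \citet{robinson}. \citet[Remark 2.1]{kl} let one coefficient vary with the propensity score, and \citet{ns} give exact conditions for varying-coefficient control function models. All of these specify a linear index or a finite list of known functions. We are not aware of an earlier necessary and sufficient condition for the nonparametric models studied here.

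Our necessity proof borrows the Riquier--Janet method for overdetermined differential systems \citep{riquier,janet}, whose linear case we prove in the form needed, and the Ritt--Raudenbush basis theorem \citep{kolchin}. The third-order invariant in the additive examples is the classical curvature of a three-web \citep{blaschke}.

Section \ref{sec:model} presents the model. Section \ref{sec:id} states the identification results and works out examples. Section \ref{sec:est} gives a plug-in estimator, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Model}\label{sec:model}

We use the framework of \citet{pwzz}. The data are $(Y,D,X)$, where $Y=DY_1+(1-D)Y_0$ and
\begin{equation}\label{eq:sel}
D=1\{\pi(X)\ge V\},\qquad V\mid X\sim \mathrm{Uniform}(0,1).
\end{equation}
Here $\pi(x)=E[D\mid X=x]$ is the propensity score. As those authors explain, (\ref{eq:sel}) is a normalization of a threshold rule and does not require any covariate to be independent of the structural error. Define
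\[
m_d(x,v)=E[Y_d\mid X=x,V=v],\qquad \MTE(x,v)=m_1(x,v)-m_0(x,v).
\]

We condition on any discrete covariates and impose no restriction across their values. The remaining vector $X$ has $K$ components, and its support $\cX$ is a compact box with nonempty interior. Our sufficiency results apply to a larger support by restricting it to boxes. Smooth means $C^\infty$, and a function is smooth or analytic on a closed set if it extends as such to a neighborhood.

\medskip\noindent\textbf{Assumption SM} (Smoothness). \textit{The function $\pi$ is smooth on $\cX$, with $0<\pi<1$. For $d=0,1$, $m_d$ is smooth on $\cX\times(0,1)$, and $\int_0^1\sup_x|\partial_x^\gamma m_d(x,v)|\,dv<\infty$ for every $\gamma\in\mathbb N^K$.}
\medskip

This allows $m_d$ to be unbounded in $v$, as in the normal selection model. Write $z_0=v$ and $z_k=x_k$ for $k=1,\dots,K$. Let $\partial_i=\partial/\partial z_i$, let $e_0,\dots,e_K$ be the unit multi-indices, and put $\partial^\alpha=\partial_0^{\alpha_0}\cdots\partial_K^{\alpha_K}$ and $|\alpha|=\sum_i\alpha_i$. Subscripts on $\pi$ denote partial derivatives.

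\medskip\noindent\textbf{Assumption ZD} (Zero Derivatives). \textit{There is a known, finite, nonempty set $\cA\subset\mathbb N^{K+1}\setminus\{0,e_0\}$ such that $\partial^\alpha m_d=0$ for all $\alpha\in\cA$ and $d=0,1$.}
\medskip

We leave out $e_0$ because $\partial_0m_d=0$ would assume away selection on unobservables. A smooth function $u(x,v)$ is called \emph{admissible} if $\partial^\alpha u=0$ for all $\alpha\in\cA$.

\begin{example}\label{ex:list}
The following models satisfy Assumption ZD.
\begin{enumerate}
\item[(a)] The IV model: $\partial_1m_d=0$.
\item[(b)] The model of \citet{pwzz}. Assumption CMI is $\partial_0\partial_km_d=0$ for all $k\ge1$, and Assumption L adds $\partial_j\partial_km_d=0$ for all $j,k\ge1$.
\item[(c)] Assumption CMI and one missing interaction, $\partial_1\partial_2m_d=0$.
\item[(d)] Two groups of covariates that do not interact with each other:
\[m_d=m_{d1}(x^{(1)},v)+m_{d2}(x^{(2)},v).\]
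\item[(e)] The additive model $m_d=\sum_km_{dk}(x_k,v)$.
\end{enumerate}
Neither L nor CMI holds in (d) and (e). In (d), for instance, unobserved ability may interact freely with family background and with local labor market conditions. Assumption ZD also covers missing interactions of any higher order, and the polynomial specifications in $v$ of \citet{bmw}.
\end{example}

Since $\pi$ and the distribution of $X$ are observed, we hold them fixed. A \emph{structure} is a distribution of $(Y_0,Y_1,V)$ given $X$ that satisfies (\ref{eq:sel}) and Assumptions SM and ZD. A quantity is \emph{identified} if it takes the same value in any two structures that generate the same distribution of $(Y,D,X)$. We say that $\MTE(x,\pi(x))$ is \emph{identified from local data} if, for every neighborhood $O$ of $x$, it is enough that the structures generate the same distribution of $(Y,D,X)$ given $X\in O$. The local IV method identifies the MTE in this stronger sense.

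\section{Identification}\label{sec:id}

We first connect the MTE to the observed regressions $y_d(x)=E[Y\mid X=x,D=d]$. Let
\[
M_1(x,p)=\frac1p\int_0^pm_1(x,v)\,dv,\qquad M_0(x,p)=\frac1{1-p}\int_p^1m_0(x,v)\,dv.
\]
Then $y_d(x)=M_d(x,\pi(x))$ and
\begin{equation}\label{eq:mM}
m_1=M_1+v\,\partial_0M_1,\qquad m_0=M_0-(1-v)\,\partial_0M_0.
\end{equation}
The functions $M_d$ are admissible. Indeed, $\partial^\alpha m_d=0$ says that an $x$-derivative of $m_d$ is a polynomial in $v$ of degree less than $\alpha_0$, or zero if $\alpha_0=0$, and averaging preserves this property. The data reveal $M_d$ on the graph of $\pi$. By (\ref{eq:mM}), the task is to recover its derivative across that graph.

Let $I$ be the set of $\nu\in\mathbb N^{K+1}$ such that $\nu\ge\alpha$ componentwise for some $\alpha\in\cA$. For admissible $u$ and $\gamma\in\mathbb N^K$, the chain rule gives
\begin{equation}\label{eq:chain}
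\partial_x^\gamma\big[u(x,\pi(x))\big]=\sum_{\nu\notin I}A_{\gamma\nu}(x)\,\partial^\nu u(x,\pi(x)),
\end{equation}
where
\[
A_{\gamma\nu}(x)=\frac1{\nu!}\,\partial_t^\gamma\Big[\big(\pi(x+t)-\pi(x)\big)^{\nu_0}\,t_1^{\nu_1}\cdots t_K^{\nu_K}\Big]_{t=0}.
\]
This coefficient is a known polynomial in the derivatives of $\pi$, and it is zero when $|\nu|>|\gamma|$. Let $\mathbf A_N(x)$ be the matrix with rows indexed by $|\gamma|\le N$ and columns indexed by $\nu\notin I$, $|\nu|\le N$. The next assumption refers to an interior point $x$ of $\cX$ and an integer $N\ge1$.

\medskip\noindent\textbf{Assumption R$(N)$} (Rank). \textit{The column of $\mathbf A_N(x)$ with index $e_0$ is not a linear combination of the other columns.}
\medskip

Assumption R$(N)$ involves only the propensity score. It holds if and only if there are numbers $\ell_\gamma$ with $\sum_\gamma\ell_\gamma A_{\gamma\nu}(x)=1\{\nu=e_0\}$ for every column $\nu$. By (\ref{eq:chain}), the operator $L=\sum_{|\gamma|\le N}\ell_\gamma\partial_x^\gamma$ then satisfies
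\begin{equation}\label{eq:L}
L\big[u(\cdot,\pi(\cdot))\big](x)=\partial_0u(x,\pi(x))\quad\text{for every admissible }u.
\end{equation}
Conversely, (\ref{eq:L}) implies R$(N)$, because the monomials centered at $(x,\pi(x))$ with exponents $\nu\notin I$ are admissible. In the IV model, R$(1)$ is the relevance condition $\pi_1(x)\ne0$.

\begin{example}\label{ex:groups}
Consider model (d). Take a direction $\xi$ that moves only $x^{(1)}$ and a direction $\zeta$ that moves only $x^{(2)}$, with $\xi'\nabla\pi(x)=\zeta'\nabla\pi(x)=0$. The Hessian of $u(x,\pi(x))$ is
\[
\nabla_x^2u+(\nabla_x\partial_0u)\nabla\pi'+\nabla\pi(\nabla_x\partial_0u)'+(\partial_0^2u)\nabla\pi\nabla\pi'+(\partial_0u)\nabla^2\pi .
\]
Only the last term survives multiplication by $\xi'$ and $\zeta$. Hence R$(2)$ holds if $\xi'\nabla^2\pi(x)\zeta\ne0$. Since $E[Y\mid X=x]=\pi y_1+(1-\pi)y_0$, equation (\ref{eq:mM}) gives
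\begin{equation}\label{eq:wald}
\MTE(x,\pi(x))=\frac{\xi'\,\nabla^2E[Y\mid X=x]\,\zeta}{\xi'\,\nabla^2\pi(x)\,\zeta}.
\end{equation}
For the probit $\pi(x)=\Phi(x_1+x_2+x_3+x_4+x_1x_3)$ with groups $(x_1,x_2)$ and $(x_3,x_4)$, take $\xi=(1,-1-x_3,0,0)'$ and $\zeta=(0,0,1,-1-x_1)'$. The denominator is then the normal density evaluated at the index, so it never vanishes.
\end{example}

To describe what can be learned when $v\ne\pi(x)$, call $T\subset\{1,\dots,K\}$ a \emph{cover} if every $\alpha\in\cA$ has $\alpha_k>0$ for some $k\in T$. Let
\[
\cR=\big\{(x,v)\in\cX\times(0,1):\ \text{for each cover }T,\ v=\pi(\tilde x)\text{ for some }\tilde x\in\cX\text{ with }\tilde x_{-T}=x_{-T}\big\}.
\]
In the IV model, $(x,v)\in\cR$ means that $v$ can be reached by moving the instrument. When $\cA$ contains the restrictions of Assumption CMI, the only possible cover is $\{1,\dots,K\}$. Then $\cR$ contains all pairs with $v$ in the support of $\pi(X)$, which is the region obtained by \citet{pwzz}. Our main result is the following.

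\begin{theorem}\label{th:main}
Let Assumptions SM and ZD hold.
\begin{enumerate}
\item[(i)] If R$(N)$ holds at $x$, then $\MTE(x,\pi(x))$ is identified from local data by
\begin{equation}\label{eq:formula}
\MTE(x,\pi(x))=y_1(x)-y_0(x)+\pi(x)\,Ly_1(x)+(1-\pi(x))\,Ly_0(x).
\end{equation}
\item[(ii)] There is an integer $N^*$, depending only on $\cA$, with the following property. If $\pi$ is analytic and no $\pi_k$ vanishes identically, then there is a closed set $\mathcal N\subset\cX$ of Lebesgue measure zero such that one of the following holds:
\begin{enumerate}
\item[(a)] R$(N^*)$ holds at every $x\notin\mathcal N$;
\item[(b)] at every $x\notin\mathcal N$, R$(N)$ fails for all $N$, and $\MTE(x,\pi(x))$ is not identified from local data.
\end{enumerate}
\item[(iii)] The MTE is not identified at any point outside $\cR$. Suppose that each point of a dense subset of $\cX$ satisfies R$(N)$ for some $N$. Suppose also that $\pi$ is monotone in each covariate, or that there is at most one minimal cover. Then $m_0$, $m_1$, and the MTE are identified on all of $\cR$.
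\end{enumerate}
\end{theorem}

In (iii), monotone means that each $\pi_k$ is nonnegative throughout $\cX$ or nonpositive throughout $\cX$. In Example \ref{ex:groups}, the minimal covers are the two groups. If $x_1,x_3\in[0,1]$ and $x_2,x_4$ range over the real line, the regions $\cR$ of growing boxes exhaust all pairs $(x,v)$. The average effects on the population, the treated, and the untreated are then identified, with no instrument, no linearity, and no separability between $X$ and $V$.

The proof is in Appendix \ref{app:main}. Its substance lies in (ii) and (iii). When no operator satisfies (\ref{eq:L}), we construct a formal admissible function that vanishes on the graph of $\pi$ and has a nonzero derivative across it. We show that it comes from a genuine function, and we turn that function into a second structure with the same observed distribution. The construction applies to any structure in which the conditional density of $Y_1$ is bounded away from zero on a fixed interval. Thus higher moments or quantiles of $Y$ cannot restore identification. The existence of $N^*$ follows from a compactness argument, which does not give its value.

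For smooth models on a box, these arguments recover Theorem 1 of \citet{pwzz}. In their model $M_d=x'\beta_d+g_d(p)$, so $\beta_d=\nabla y_d-(\partial_0M_d)\nabla\pi$ at every point. Hence $\beta_d$ is identified if some point is stationary for $\pi$ or satisfies R$(2)$. Here R$(2)$ fails exactly when $\nabla^2\pi$ is a multiple of $\nabla\pi\nabla\pi'$. If neither kind of point exists, the direction of $\nabla\pi$ is therefore constant, which their Assumption NL excludes. The functions $g_d$ and the coefficients of discrete covariates then follow from their support condition, as in their proof.

Their model also shows why (ii) refers to local data. With one covariate, R$(N)$ fails wherever $\pi_1\ne0$, yet one stationary point identifies $\beta_d$ everywhere. We next exclude zeros of the $\pi_k$ and obtain global necessity in two classes of models.

Suppose that every $\alpha\in\cA$ has the form $e_i+e_j$. The \emph{restriction graph} has the edge $\{i,j\}$ for each such $\alpha$, with a loop when $i=j$. Its vertex set $C\subset\{0,\dots,K\}$ consists of the endpoints of these edges. A loop counts as an odd cycle. Identify $x$ with the point $(x,\pi(x))$, so that $z_0=\pi(x)$. A \emph{slice} is a level set in $\cX$ of $(z_i)_{i\notin C}$. If $C=\{0,\dots,K\}$, the only slice is $\cX$.

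\begin{theorem}\label{th:global}
Let Assumptions SM and ZD hold, and let $\pi_k\ne0$ on $\cX$ for every $k$.
\begin{enumerate}
\item[(i)] Suppose that $\cA$ contains the restrictions of Assumption CMI and that $\pi$ is analytic. Then the MTE is identified on $\cR$ if and only if R$(N^*)$ holds Lebesgue almost everywhere.
\item[(ii)] Suppose that all restrictions have order two and that the restriction graph is connected and contains an odd cycle. Then the MTE is identified on $\cR$ if and only if the slices containing a point that satisfies R$(3)$ have dense union in $\cX$. In particular, if $C=\{0,\dots,K\}$, it is necessary and sufficient that R$(3)$ hold at one point.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:global}. In (ii), the odd cycle forces any discrepancy between observationally equivalent structures to satisfy a first-order linear equation along each slice. It therefore vanishes on a slice once it vanishes at one point of that slice. The following examples make the condition explicit, maintaining $\pi_k\ne0$.

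\begin{example}\label{ex:one}
In model (c), the graph spans all variables and contains the triangle $\{0,1,2\}$. We have $y_d=h_d(x)+g_d(\pi(x))$ with $\partial_1\partial_2h_d=0$, so
\[
\frac{\partial_1\partial_2y_d}{\pi_1\pi_2}=g_d''(\pi)+g_d'(\pi)\,\frac{\pi_{12}}{\pi_1\pi_2}.
\]
Differentiating in a direction $\xi$ with $\xi'\nabla\pi(x)=0$ gives
\begin{equation}\label{eq:one}
\xi'\nabla\frac{\partial_1\partial_2y_d}{\pi_1\pi_2}=g_d'(\pi)\;\xi'\nabla\frac{\pi_{12}}{\pi_1\pi_2}.
\end{equation}
Thus R$(3)$ holds wherever $\pi_{12}/(\pi_1\pi_2)$ has a nonzero derivative along a level set of $\pi$. If there is no such point, this ratio is a smooth function $c(\pi)$ by Lemma \ref{lem:level}. An increasing solution of $G''+cG'=0$ then makes $G(v)-G(\pi(x))$ admissible, so (\ref{eq:L}) fails everywhere. We conclude that the MTE is identified for all $x$ and all $v$ in the support of $\pi(X)$ if and only if $\pi$ is \emph{not} of the form
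\[
\pi(x)=F\big(\phi_1(x_{-2})+\phi_2(x_{-1})\big)
\]
with smooth $\phi_1,\phi_2,F$ and $F'>0$. This is the conclusion of \citet{pwzz}, with linearity replaced by one missing interaction.

When $K=2$, the condition is that the web curvature
\[
\kappa[\pi]=\partial_1\partial_2\log\Big|\frac{\pi_1}{\pi_2}\Big|=(\pi_2\partial_1-\pi_1\partial_2)\frac{\pi_{12}}{\pi_1\pi_2}
\]
is nonzero somewhere. On $[0,1]^2$, the probit $\Phi(x_1+x_2+x_1x_2)$ fails it despite its interaction term. The probit $\Phi(x_1+x_2+x_1x_2+x_1^2)$ satisfies it, with $\kappa=-2/(1+2x_1+x_2)^2$.
\end{example}

\begin{example}\label{ex:three}
In model (e) with $K=3$, the graph is the triangle $\{1,2,3\}$, and the slices are the level surfaces $\pi=p$. Write such a surface locally as $x_3=\varphi^p(x_1,x_2)$. On it, $y_d$ is a sum of functions of $x_1$, of $x_2$, and of $\varphi^p$. Where $\kappa[\varphi^p]\ne0$, formula (\ref{eq:one}) with $\varphi^p$ in place of $\pi$ gives $\partial_3M_d$. Then $\partial_0M_d=(\partial_3y_d-\partial_3M_d)/\pi_3$, so R$(3)$ holds.

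If instead $\kappa[\varphi^p]\equiv0$ for all $p$ in an open interval, then locally $\partial_1\varphi^p/\partial_2\varphi^p=\partial_1\phi_1(x_1,p)/\partial_2\phi_2(x_2,p)$ for some smooth $\phi_1,\phi_2$. On the level surfaces, $\phi_1+\phi_2$ is then a function of $(x_3,p)$, and (\ref{eq:L}) fails. This is implicit additivity in the sense of \citet{hanoch}. Hence the MTE is identified on $\cR$ if and only if $\kappa[\varphi^p]\not\equiv0$ for a dense set of $p\in\pi(\cX)$. An example is $\pi=\Phi(x_1+x_2+x_3+x_1x_2+x_1^2)$ on $[0,1]^3$.
\end{example}

Three covariates are the minimum in model (e), apart from stationary points. More generally, suppose that a single covariate $k$ forms a cover, that no restriction has order one, and that $\pi_k(x)\ne0$. Solve $v=\pi(x)$ locally as $x_k=\varphi(x_{-k},v)$. The admissible function $x_k-\varphi$ violates (\ref{eq:L}) for every $L$. For this reason our results add little when there is only one continuous covariate, as in the Head Start application of \citet{pwzz}.

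\section{Estimation}\label{sec:est}

Formula (\ref{eq:formula}) leads to a plug-in estimator. Fix an integer $s>N$ and put $r_n=n^{-(s-N)/(2s+K)}$. From a random sample of size $n$, estimate the derivatives of $\pi$, $y_0$, and $y_1$ at $x$ up to order $N$ by local polynomial regression of degree $s-1$, with a uniform kernel and bandwidth $n^{-1/(2s+K)}$.

Some care is needed because $\mathbf A_N(x)$ can be rank deficient. Let $\hat{\mathbf A}$ be its plug-in estimate, and obtain $\tilde{\mathbf A}$ by setting to zero the singular values of $\hat{\mathbf A}$ below $r_n^{1/2}$. Let $\hat\ell$ be row $e_0$ of the Moore--Penrose inverse $\tilde{\mathbf A}^+$. Substituting $\hat\ell$ and the estimated derivatives into (\ref{eq:formula}) defines $\hat\Delta(x)$.

\begin{theorem}\label{th:est}
Let Assumptions SM and ZD hold, and let R$(N)$ hold at $x$. Suppose that, near $x$, $X$ has a density bounded away from zero and infinity and $E[Y^2\mid X]$ is bounded. Then $\hat\Delta(x)-\MTE(x,\pi(x))=O_p(r_n)$.
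\end{theorem}

The order $N$ thus measures the statistical cost of a weaker model. It is one for local IV, two in Example \ref{ex:groups}, and three in Examples \ref{ex:one} and \ref{ex:three}. We do not claim that this rate is optimal.

\section{Conclusion}\label{sec:con}

Linearity and separability are two of many ways to replace an instrument. For any model defined by vanishing derivatives and any analytic propensity score that depends on all covariates, one finite rank condition decides, outside a null set, whether local data identify the MTE. When it holds, the MTE has a closed form. In the two classes of Theorem \ref{th:global}, the condition also decides global identification. An explicit value of $N^*$ for general models remains open, as does a corresponding theory for restrictions across the values of discrete covariates.

\begin{thebibliography}{99}\small
\bibitem[Blaschke and Bol(1938)]{blaschke} Blaschke, W. and G. Bol (1938). \emph{Geometrie der Gewebe}. Springer.
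\bibitem[Brinch et al.(2017)]{bmw} Brinch, C., M. Mogstad, and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy} 125, 985--1039.
\bibitem[Bruneel-Zupanc and Beyhum(2024)]{bb} Bruneel-Zupanc, C. and J. Beyhum (2024). Identification with possibly invalid IVs. arXiv:2401.03990.
\bibitem[Bun and Harrison(2019)]{bh} Bun, M. and T. Harrison (2019). OLS and IV estimation of regression models including endogenous interaction terms. \emph{Econometric Reviews} 38, 814--827.
\bibitem[Card(1995)]{card} Card, D. (1995). Using geographic variation in college proximity to estimate the return to schooling. In \emph{Aspects of Labour Market Behaviour}. University of Toronto Press.
\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2018)]{dcdh} de Chaisemartin, C. and X. D'Haultf{\oe}uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85, 999--1028.
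\bibitem[Escanciano et al.(2016)]{ejl} Escanciano, J. C., D. Jacho-Ch\'avez, and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.
\bibitem[Gao and Wang(2023)]{gw} Gao, W. Y. and R. Wang (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.
\bibitem[Guo et al.(2022)]{gzb} Guo, Z., M. Zheng, and P. B\"uhlmann (2022). Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.
\bibitem[Hanoch(1975)]{hanoch} Hanoch, G. (1975). Production and demand models with direct or indirect implicit additivity. \emph{Econometrica} 43, 395--419.
\bibitem[Heckman(1979)]{heckman} Heckman, J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\bibitem[Heckman and Vytlacil(1999)]{hv99} Heckman, J. and E. Vytlacil (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. \emph{Proceedings of the National Academy of Sciences} 96, 4730--4734.
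\bibitem[Heckman and Vytlacil(2005)]{hv05} Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\bibitem[Janet(1929)]{janet} Janet, M. (1929). \emph{Le\c cons sur les syst\`emes d'\'equations aux d\'eriv\'ees partielles}. Gauthier-Villars.
\bibitem[Kim(2026)]{kim} Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.
\bibitem[Kim and Lee(2026)]{kl} Kim, D. and Y. J. Lee (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, July 2026 version.
\bibitem[Kolchin(1973)]{kolchin} Kolchin, E. R. (1973). \emph{Differential Algebra and Algebraic Groups}. Academic Press.
\bibitem[Newey and Stouli(2025)]{ns} Newey, W. and S. Stouli (2025). Identification of treatment effects under limited exogenous variation. Cemmap working paper CWP06/25.
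\bibitem[Pan et al.(2024)]{pwzz} Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595, March 2026 version.
\bibitem[Pan and Zhang(2024)]{pz} Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
\bibitem[Riquier(1910)]{riquier} Riquier, C. (1910). \emph{Les syst\`emes d'\'equations aux d\'eriv\'ees partielles}. Gauthier-Villars.
\bibitem[Robinson(1988)]{robinson} Robinson, P. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\bibitem[Stewart(2025)]{stewart} Stewart, M. (2025). Constructing an instrument as a function of covariates. arXiv:2503.10929.
\bibitem[Stone(1980)]{stone} Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
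\bibitem[Wedin(1973)]{wedin} Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT} 13, 217--232.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Notation}

Let $\Sigma=\{(x,\pi(x)):x\in\cX\}$. An admissible function on $\cX\times(0,1)$ is \emph{null} if it vanishes on $\Sigma$. If two structures generate the same distribution of the data, the differences of their functions $M_d$ are null.

For smooth $u$, let $Ju=(f_0,f_1,\dots)$, where $f_j(x)=\partial_0^ju(x,\pi(x))$. On arbitrary sequences of smooth functions of $x$, define
\[
(\sD_0f)_j=f_{j+1},\qquad(\sD_kf)_j=\partial_kf_j-\pi_kf_{j+1}\quad(k\ge1).
\]
Direct calculation shows that these operators commute and that $J\partial^\alpha u=\sD^\alpha Ju$. Also,
\begin{equation}\label{eq:top}
(\sD^\alpha f)_j=\prod_{k\ge1}(-\pi_k)^{\alpha_k}\,f_{j+|\alpha|}+\big(\text{terms linear in }f_j,\dots,f_{j+|\alpha|-1}\text{ and their derivatives}\big),
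\end{equation}
with coefficients that are integer polynomials in the derivatives of $\pi$. If no $\pi_k$ has a zero, induction on $j$ gives
\begin{equation}\label{eq:unique}
f_0=0\ \text{ and }\ \sD_if=0\text{ for some }i\quad\Longrightarrow\quad f=0.
\end{equation}

A set of multi-indices is an \emph{upper set} if it is closed under adding multi-indices. We use Dickson's lemma: every upper set has finitely many minimal elements, so every increasing chain of upper sets stabilizes.

\subsection{Proof of the theorem}

\noindent\textbf{Part (i).} Apply (\ref{eq:L}) to $M_0$ and $M_1$, and substitute into (\ref{eq:mM}).

\medskip\noindent\textbf{Part (ii).}
\emph{Step 1: an algebraic formulation.} Let $\cB\supset\mathbb Q$ be an integral domain with $K$ commuting derivations, and let $\mathbb K$ be its field of fractions. Let $\pi\in\cB$ have $\pi_k\ne0$ for all $k$. In Steps 2 and 3, $\cB$ is the ring of analytic functions on the interior of $\cX$.

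Fix, once and for all, $\alpha^*\in I$ with $r=|\alpha^*|\ge2$. Let $\cE$ be the $\mathbb K$-vector space with basis the symbols $\partial^\gamma F_j$, for $0\le j<r$ and $\gamma\in\mathbb N^K$. Its elements are differentiated by the Leibniz rule. By (\ref{eq:top}), the equation $\sD^{\alpha^*}F=0$ defines $F_r,F_{r+1},\ldots\in\cE$ recursively. Put
\[
\cS_0=\operatorname{span}\{\partial^\gamma(\sD^\alpha F)_j:\alpha\in\cA,\ j\ge0,\ \gamma\in\mathbb N^K\},\qquad
\cS=\cS_0+\operatorname{span}\{\partial^\gamma F_0:\gamma\in\mathbb N^K\}.
\]
Both spaces are closed under differentiation. The coefficients of the displayed generators are polynomials in the derivatives of $\pi$ and in the $1/\pi_k$, and these polynomials do not depend on $\cB$ or $\pi$. If $F_1\in\cS$, let $N(\pi)$ be the least $N\ge1$ such that
\begin{equation}\label{eq:member}
F_1-\sum_{|\gamma|\le N}\ell_\gamma\,\partial^\gamma F_0\in\cS_0\quad\text{for some }\ell_\gamma\in\mathbb K.
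\end{equation}
Otherwise set $N(\pi)=\infty$. For $E\in\cE$, write $E[f]$ for the result of substituting functions $f_0,\dots,f_{r-1}$ for $F_0,\dots,F_{r-1}$.

\emph{Step 2: the case $N(\pi)<\infty$.} Write (\ref{eq:member}) as a finite combination of generators. Let $\mathcal N$ consist of the boundary of $\cX$, the zeros of the $\pi_k$, and the zeros of the denominators in this identity. It is closed and has measure zero. If $u$ is admissible and $f=Ju$, then $\sD^{\alpha^*}f=0$, so $F_j[f]=f_j$ off $\mathcal N$ for all $j$. Every generator of $\cS_0$ therefore vanishes at $f$, and $f_1=\sum\ell_\gamma\partial^\gamma f_0$ off $\mathcal N$. This is (\ref{eq:L}). Hence R$(N)$ holds off $\mathcal N$ for every $N\ge N(\pi)$.

\emph{Step 3: the case $N(\pi)=\infty$.} Take $q$ and $\Lambda$ from Lemma \ref{lem:riquier}. Let $\mathcal N$ consist of the boundary of $\cX$ and the zeros of $q\prod_k\pi_k$. Fix $x^0\notin\mathcal N$. The lemma gives analytic functions $f_0,\dots,f_{r-1}$ near $x^0$ with
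\[\partial^\gamma f_j(x^0)=\Lambda(\partial^\gamma F_j)(x^0).\]
Choose a closed box $\cX'$ around $x^0$ on which they are analytic and no $\pi_k$ has a zero. For each generator $E$ of $\cS$, the function $E[f]$ is analytic on $\cX'$, and $\partial^\gamma(E[f])(x^0)=\Lambda(\partial^\gamma E)(x^0)=0$ for all $\gamma$. So $E[f]=0$ on $\cX'$.

Setting $f_j=F_j[f]$ for $j\ge r$, we obtain a sequence with $f_0=0$, $f_1(x^0)=1$, and $\sD^\alpha f=0$ for all $\alpha\in\cA$. Lemma \ref{lem:real}, applied on $\cX'$, gives an admissible $u\in C^\infty(\mathbb R^{K+1})$ such that
\begin{equation}\label{eq:localnull}
u(x,\pi(x))=0\ \text{ on }\cX',\qquad\partial_0u(x^0,\pi(x^0))=1.
\end{equation}
By Lemma \ref{lem:pert}, $\MTE(x^0,\pi(x^0))$ is not identified from local data. By part (i), R$(N)$ fails at $x^0$ for all $N$.

\emph{Step 4: a uniform bound.} It remains to show that the finite values of $N(\pi)$ are bounded over all boxes and all analytic $\pi$ as in (ii). Suppose instead that $n\le N(\pi^{(n)})<\infty$ for a sequence $\pi^{(n)}$.

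Let $\mathbb Q\{\varpi\}$ be the ring of rational polynomials in an indeterminate $\varpi$ and its partial derivatives. It is countable. After passing to a diagonal subsequence, each of its elements vanishes identically at $\pi^{(n)}$ either for all large $n$ or for only finitely many $n$. The elements of the first kind form an ideal $\mathfrak p$ that is closed under differentiation and contains no $\partial_k\varpi$. It is prime, because analytic functions on a box form an integral domain.

The Ritt--Raudenbush theorem \citep[Chapter III]{kolchin} states that every radical differential ideal of $\mathbb Q\{\varpi\}$ is the smallest radical differential ideal containing some finite set. The kernel of the substitution $\varpi\mapsto\pi^{(n)}$ is a radical differential ideal, so it contains all of $\mathfrak p$ for large $n$. Substitution therefore defines homomorphisms $\sigma_n$ on $\cB=\mathbb Q\{\varpi\}/\mathfrak p$. They commute with differentiation, and any fixed nonzero element of $\cB$ has nonzero image for all large $n$.

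Apply Step 1 to this $\cB$ and to the class of $\varpi$. If $N(\varpi)<\infty$, the identity (\ref{eq:member}) has finitely many denominators. Applying $\sigma_n$ to it gives $N(\pi^{(n)})\le N(\varpi)$ for large $n$, a contradiction. If $N(\varpi)=\infty$, take $q$ and $\Lambda$ from Lemma \ref{lem:riquier}. For large $n$, $\sigma_n$ extends to $\cB[1/(q\prod_k\partial_k\varpi)]$. The linear map $\partial^\gamma F_j\mapsto\sigma_n\Lambda(\partial^\gamma F_j)$ then annihilates every generator of the space $\cS$ associated with $\pi^{(n)}$, and it sends $F_1$ to $1$. So $N(\pi^{(n)})=\infty$, again a contradiction. This proves (ii).

\medskip\noindent\textbf{Part (iii).}
If $(x,v)\notin\cR$, there is a cover $T$ such that $(x_{-T},v)$ lies outside the compact set $\{(\tilde x_{-T},\pi(\tilde x)):\tilde x\in\cX\}$. Take a smooth function $u$ of these coordinates that is zero on this set and one near $(x_{-T},v)$. It is admissible because $T$ is a cover. By Lemma \ref{lem:pert}, $\MTE(x,v)$ is not identified.

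For the positive statement, we first prove the following path property. Suppose that $T\subset\{0,\dots,K\}$ contains $0$ or is a cover. Then every point of $\cR$ is joined to $\Sigma$ by a segment in $\cR$ along which only coordinates in $T$ change.

If $0\in T$, move $v$ to $\pi(x)$. This stays in $\cR$, because the section of $\cR$ at $x$ is an intersection of intervals containing $\pi(x)$. Now let $T$ be a cover. If there is a unique minimal cover $T_0$, then $T_0\subset T$, and $\cR$ is defined by $T_0$ alone. Membership in $\cR$ does not depend on $x_{T_0}$, so we move $x_{T_0}$ until $\pi=v$. If instead $\pi$ is monotone, reflect coordinates so that it is nondecreasing, and let $\bar x$ be the upper corner of $\cX$. Suppose that $v\ge\pi(x)$, the other case being symmetric. Since $v\le\pi(\bar x_T,x_{-T})$, we may move $x_T$ toward $\bar x_T$ until $\pi$ first equals $v$. At each point $\tilde x$ on the way, and for each cover $T'$,
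\[
\pi(\tilde x)\le v\le\pi(\bar x_{T'},x_{-T'})\le\pi(\bar x_{T'},\tilde x_{-T'}).
\]
Hence $(\tilde x,v)\in\cR$, which proves the path property.

Let $u$ be null. By (\ref{eq:L}) and density, $\partial_0u=0$ on $\Sigma$, so $\partial_0u$ is null as well. Iterating gives $Ju=0$, and hence all derivatives of $u$ vanish on $\Sigma$. Let
\[
I'=\{\nu:\partial^{\nu+\eta}u=0\text{ on }\cR\text{ for all }\eta\in\mathbb N^{K+1}\}.
\]
This is an upper set containing $\cA$. Suppose that $0\notin I'$, and take $\mu\notin I'$ and $T$ from Lemma \ref{lem:comb}. The set $T$ contains $0$ or is a cover. For every $\eta$, the derivatives of $\partial^{\mu+\eta}u$ in the coordinates in $T$ vanish on $\cR$. So $\partial^{\mu+\eta}u$ is constant along the segments just constructed, and it is zero at their endpoints on $\Sigma$. This gives $\mu\in I'$, a contradiction. Thus $u$ and $\partial_0u$ vanish on $\cR$, and (\ref{eq:mM}) completes the proof. \qed

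\subsection{Auxiliary lemmas}

The first lemma is the standard fact that a monomial ideal has an associated prime generated by variables.

\begin{lemma}\label{lem:comb}
Let $I'$ be a nonempty upper set with $0\notin I'$. There are $\mu\notin I'$ and $T\subset\{0,\dots,K\}$ such that $\mu+\nu\in I'$ if and only if $\nu_i>0$ for some $i\in T$. Moreover, every $\nu\in I'$ has $\nu_i>\mu_i$ for some $i\in T$.
\end{lemma}

\begin{proof}
Choose $\mu\notin I'$ to maximize the size of $T(\mu)=\{i:\mu+e_i\in I'\}$, and put $T=T(\mu)$. If $\mu+\nu\notin I'$, then $T(\mu+\nu)\supset T$, so the two sets are equal. By induction on $|\nu|$, we get $\mu+\nu\notin I'$ whenever $\nu$ vanishes on $T$. The converse is immediate. Finally, if $\nu_i\le\mu_i$ for all $i\in T$, then $\nu\le\mu+\sum_{i\notin T}\nu_ie_i\notin I'$, so $\nu\notin I'$.
\end{proof}

\begin{lemma}\label{lem:level}
Suppose that no $\pi_k$ has a zero on $\cX$, and let $T\subset\{1,\dots,K\}$ be nonempty. Any two points in a level set of $x\mapsto(x_{-T},\pi(x))$ are joined by a smooth curve in that level set. A smooth function that is constant on these level sets equals $\phi(x_{-T},\pi(x))$ for a function $\phi$ that is smooth on the whole space.
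\end{lemma}

\begin{proof}
We may take $\cX=[0,1]^K$ and $\pi_k>0$. Let $x\ne\tilde x$ lie in one level set, and let $a$ and $b$ be the positive and negative parts of $\tilde x-x$. Both are nonzero. For $s,t\in[0,1]$, the point $x+sa-tb$ lies in $\cX$. The function $\pi(x+sa-tb)$ has a negative $t$-derivative, is at least $\pi(x)$ at $t=0$, and is at most $\pi(\tilde x)=\pi(x)$ at $t=1$. The equation $\pi(x+sa-tb)=\pi(x)$ thus has a smooth solution $t(s)$, with $t(0)=0$ and $t(1)=1$. This gives the curve.

For the second claim, restrict the function to the points with $x_T=(\theta,\dots,\theta)$. The map $(x_{-T},\theta)\mapsto(x_{-T},\pi)$ attains all values of $(x_{-T},\pi(x))$ and extends to a diffeomorphism between open neighborhoods. Compose with its inverse and multiply by a cutoff.
\end{proof}

\begin{lemma}\label{lem:real}
Suppose that no $\pi_k$ has a zero on $\cX$. Let $I'$ be a nonempty upper set, and let $f$ be a sequence of smooth functions on $\cX$ with $\sD^\nu f=0$ for all $\nu\in I'$. Then $f=Ju$ for some $u\in C^\infty(\mathbb R^{K+1})$ with $\partial^\nu u=0$ for all $\nu\in I'$.
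\end{lemma}

\begin{proof}
Suppose first that a sequence $g$ satisfies $\sD_ig=0$ for all $i$ in a nonempty set $T$. We claim that $g=J\phi$ for a smooth $\phi$ that does not depend on $z_T$. If $0\in T$, then $g=(g_0,0,0,\dots)$ and $g_0$ does not depend on $z_T$, so an extension of $g_0$ will do. If $0\notin T$, then $\partial_kg_0=\pi_kg_1$ for $k\in T$. Hence $g_0$ is constant along the curves of Lemma \ref{lem:level}, and $g_0=\phi(x_{-T},\pi)$. Applying (\ref{eq:unique}) to $g-J\phi$ proves the claim.

If $0\in I'$, take $u=0$. Otherwise take $\mu$ and $T$ from Lemma \ref{lem:comb}. By the claim, $\sD^\mu f=J\phi$ with $\phi$ independent of $z_T$. Integrate $\phi$ a total of $\mu_i$ times in each variable $z_i$, $i\notin T$, and call the result $\tilde\phi$. Put
\[
u_1=\tilde\phi\,\prod_{i\in T}\frac{z_i^{\mu_i}}{\mu_i!}.
\]
Then $\partial^\mu u_1=\phi$. By the last statement of Lemma \ref{lem:comb}, $\partial^\nu u_1=0$ for $\nu\in I'$. So $f-Ju_1$ satisfies the hypothesis for the strictly larger upper set generated by $I'$ and $\mu$. By Dickson's lemma, repetition of this step stops after finitely many rounds. The sum of the functions constructed is the required $u$.
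\end{proof}

\begin{lemma}\label{lem:pert}
Let $u$ be admissible and smooth on $\cX\times[0,1]$, with $u(x,\pi(x))=0$ for $x\in O\subset\cX$. There are two structures with the same distribution of $(Y,D)$ given $X=x$ for all $x\in O$, whose MTEs differ by a nonzero multiple of $\delta=u+v\,\partial_0u$.
\end{lemma}

\begin{proof}
The function $\delta$ is bounded. It is admissible because $\partial^\alpha\delta=(\alpha_0+1)\partial^\alpha u+v\,\partial_0\partial^\alpha u$. Take any structure in which the density of $Y_1$ given $(X,V)$ is bounded away from zero on a fixed interval. For example, let $Y_0=0$ and let $Y_1$ be standard normal and independent of $(X,V)$. Choose a bounded function $\chi$ supported in that interval with $\int\chi(y)\,dy=0$ and $\int y\chi(y)\,dy=1$.

For small $\epsilon>0$, add $\epsilon\,\delta(x,v)\chi(y)$ to the conditional density of $Y_1$, and keep the conditional distribution of $Y_0$. The result is a structure in which $m_1$ has increased by $\epsilon\delta$. For $x\in O$, the distribution of $(Y,D)$ is unchanged, because
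\[\int_0^{\pi(x)}\delta(x,v)\,dv=\pi(x)\,u(x,\pi(x))=0.\qedhere\]
\end{proof}

The last lemma is the linear case of the Riquier--Janet construction.

\begin{lemma}\label{lem:riquier}
In the setting of Step 1, suppose that $F_1\notin\cS$. There are a nonzero $q\in\cB$ and a $\mathbb K$-linear map $\Lambda:\cE\to\mathbb K$ such that $\Lambda(\cS)=0$, $\Lambda(F_1)=1$, and $\Lambda(\partial^\gamma F_j)\in\cB[1/q]$ for every symbol. Suppose further that $\cB$ is the ring of analytic functions on an open box and that $q(x^0)\ne0$. Then the numbers $c_{j,\gamma}=\Lambda(\partial^\gamma F_j)(x^0)$ are the derivatives at $x^0$ of functions $f_j$ that are analytic near $x^0$.
\end{lemma}

\begin{proof}
Order the symbols lexicographically by $(|\gamma|,j,\gamma_1,\dots,\gamma_K)$. Each symbol has finitely many predecessors, and differentiation preserves the order. Call a symbol \emph{principal} if it is the largest symbol in some nonzero element of $\cS$, and \emph{free} otherwise. By Dickson's lemma there are finitely many elements
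\[
S_l=\partial^{\gamma^l}F_{j_l}+\sum_{j,\gamma}a_{lj\gamma}\,\partial^\gamma F_j\in\cS,
\]
each sum running over smaller symbols, such that the principal symbols are exactly the $\partial^{\gamma^l+\beta}F_{j_l}$.

Subtracting multiples of the $\partial^\beta S_l$ reduces any symbol, in finitely many steps, to a combination of free symbols. Its coefficients are polynomials in the $a_{lj\gamma}$ and their derivatives. No nonzero combination of free symbols lies in $\cS$, so the free symbols form a basis of $\cE/\cS$. Some coordinate $a^*$ of $F_1$ in this basis is nonzero. Let $\Lambda$ be the corresponding coordinate map divided by $a^*$, and let $q$ be a common denominator of $1/a^*$ and the $a_{lj\gamma}$. This proves the first claim.

For the second, choose $B$ and $R$ such that $|\partial^\eta a_{lj\gamma}(x^0)|\le B\,\eta!\,R^{|\eta|}$ for all $\eta$ and all coefficients. Let $Q$ bound the number of terms in each $S_l$. Take an integer $b$ larger than $r$ and all $|\gamma^l|$, and put
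\[
W(j,\gamma)=b^{K+1}|\gamma|+b^Kj+\sum_{k=1}^Kb^{K-k}\gamma_k.
\]
Every smaller symbol in $S_l$ has $W(j,\gamma)\le W(j_l,\gamma^l)-1$. Fix $t\ge\max\{1,2R,2^KQB\}$, and let $c=|(1/a^*)(x^0)|$. We show by induction along the order that
\begin{equation}\label{eq:bound}
|c_{j,\gamma}|\le c\,|\gamma|!\;t^{W(j,\gamma)}.
\end{equation}
This is clear for free symbols. For a principal symbol, $\Lambda(\partial^\beta S_l)=0$ gives
\[
c_{j_l,\gamma^l+\beta}=-\sum_{j,\gamma}\sum_{\eta\le\beta}\binom\beta\eta\,\partial^\eta a_{lj\gamma}(x^0)\,c_{j,\gamma+\beta-\eta},
\]
and all symbols on the right are smaller. Put $n=|\gamma^l+\beta|$. Then $|\gamma+\beta-\eta|\le n-|\eta|$, and
\[
\binom\beta\eta\eta!\le\frac{n!}{(n-|\eta|)!},\qquad
W(j,\gamma+\beta-\eta)\le W(j_l,\gamma^l+\beta)-1-|\eta|.
\]
Hence
\[
|c_{j_l,\gamma^l+\beta}|\le c\,n!\;t^{W(j_l,\gamma^l+\beta)}\cdot\frac{QB}{t}\sum_{\eta\in\mathbb N^K}\Big(\frac Rt\Big)^{|\eta|}\le c\,n!\;t^{W(j_l,\gamma^l+\beta)},
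\]
which proves (\ref{eq:bound}). Since $W$ grows linearly in $|\gamma|$ and $|\gamma|!\le K^{|\gamma|}\gamma!$, the series $\sum_\gamma c_{j,\gamma}(x-x^0)^\gamma/\gamma!$ converges near $x^0$.
\end{proof}

\section{Proof of Theorem \ref{th:global}}\label{app:global}

After an affine change of each covariate, we may assume that $\cX=[0,1]^K$ and $\pi_k>0$.

\subsection{Part (i)}

Sufficiency is Theorem \ref{th:main}(iii). If R$(N^*)$ does not hold almost everywhere, then $N(\pi)=\infty$, and there is an admissible $u$ satisfying (\ref{eq:localnull}). Under CMI, $u=g(v)-h(x)$, so $h=g\circ\pi$ near $x^0$ and $g'(\pi(x^0))=1$. By Lemma \ref{lem:pert}, it is enough to find a smooth $G$ on $\mathbb R$ with $G'(\pi(x^0))=1$ such that $G(v)-G(\pi(x))$ is admissible on $\cX\times[0,1]$. Restrictions that involve both $v$ and $x$ hold automatically for such a function.

If no $\alpha\in\cA$ has $\alpha_0=0$, take $G(v)=v$. Otherwise, $\partial^\alpha(g\circ\pi)=0$ near $x^0$ for each such $\alpha$. If $G$ is analytic on $\pi(\cX)$ and equals $g$ near $\pi(x^0)$, then $\partial^\alpha(G\circ\pi)=0$ on all of $\cX$ by the identity theorem. When $\cA$ contains a multiple of $e_0$, $g$ is a polynomial, and we take $G=g$.

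In the remaining case, fix $\alpha\in\cA$ with $\alpha_0=0$. The chain rule gives
\[\partial^\alpha(g\circ\pi)=\sum_{j\le|\alpha|}B_j(x)\,g^{(j)}(\pi(x)),\]
with analytic $B_j$ and $B_{|\alpha|}=\prod_k\pi_k^{\alpha_k}>0$. Consider the curve $x_k(\theta)=\theta/(\theta+c_k(1-\theta))$, $\theta\in[0,1]$, with $c_k>0$ chosen so that $x(1/2)=x^0$. Along it, $\pi$ has a positive derivative and runs through $\pi(\cX)$. Restricting $\partial^\alpha(g\circ\pi)=0$ to the curve therefore gives a nonsingular linear ordinary differential equation with analytic coefficients on $\pi(\cX)$. Let $G$ be the solution that equals $g$ near $\pi(x^0)$, extended smoothly to $\mathbb R$. \qed

\subsection{Part (ii)}

Let $\rho=v-\pi(x)$, write $\rho_i$ and $\rho_{ij}$ for its derivatives, and put $b_{ij}=\rho_{ij}/(\rho_i\rho_j)$. For a sequence $f$, define
\[t_i=\frac{\partial_if_1}{\rho_i}+\frac{f_2}2,\qquad i=0,\dots,K,\]
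where $\partial_0$ annihilates functions of $x$. Regard the $dz_i$ as one-forms on $\cX$, with $dz_0=d\pi$, so that $\sum_i\rho_i\,dz_i=0$. Direct calculation gives
\begin{equation}\label{eq:edge}
(\sD_i\sD_jf)_0=\partial_i\partial_jf_0+\rho_i\rho_j\,(b_{ij}f_1+t_i+t_j),\qquad df_1=\sum_{i=0}^Kt_i\rho_i\,dz_i.
\end{equation}
The linear map that sends $(t_i)_{i\in C}$ to the edge sums $(t_i+t_j)$ is injective. Indeed, a vector in its kernel alternates in sign along paths, so it vanishes on the odd cycle and then on the connected graph. Fix a left inverse $\Theta$ of this map, let $b$ be the vector of the $b_{ij}$ over the edges, and put
\[
\tau=-\Theta b,\qquad\omega=\sum_{i\in C}\tau_i\rho_i\,dz_i,\qquad w(x)=(z_i)_{i\notin C}.
\]

\emph{Sufficiency.} Let $u$ be null and $f=Ju$. By (\ref{eq:edge}), $t_i=f_1\tau_i$ for $i\in C$. Hence $df_1=f_1\omega$ along every smooth curve in a slice. Any two points of a slice are joined by such a curve, by convexity if $0\in C$ and by Lemma \ref{lem:level} otherwise. At a point satisfying R$(3)$ we have $f_1=0$ by (\ref{eq:L}). Uniqueness for linear ordinary differential equations gives $f_1=0$ on its slice, and density gives $f_1=0$ on $\cX$. Thus $\partial_0u$ is null whenever $u$ is null. This is the only use of the rank condition in the proof of Theorem \ref{th:main}(iii), so the MTE is identified on $\cR$.

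\medskip\emph{Necessity.} Suppose that the union of slices in the statement misses a nonempty open subset of the interior of $\cX$. Since $C\ne\emptyset$, $w$ is a submersion. So there is an open ball $B\subset w(\cX)$ such that R$(3)$ fails at every interior point of $U=w^{-1}(B)$. If $C=\{0,\dots,K\}$, we take $U=\cX$.

\emph{Step 1: two identities on $U$.} Fix an interior point $x\in U$. Since R$(3)$ fails, $\mathbf A_3(x)$ has a kernel vector whose entry $e_0$ equals one. By (\ref{eq:chain}), there is an admissible cubic polynomial $u$ such that $f=Ju$ satisfies $f_1(x)=1$ and $f_0(\tilde x)=O(|\tilde x-x|^4)$. Equation (\ref{eq:edge}) gives $b_{ij}f_1+t_i+t_j=O(|\tilde x-x|^2)$ on every edge. Applying $\Theta$ yields $t_i=f_1\tau_i+O(|\tilde x-x|^2)$ for $i\in C$, and hence
\[
d\log f_1=\omega+\sum_{i\notin C}\frac{t_i\rho_i}{f_1}\,dz_i+O(|\tilde x-x|^2).
\]
Evaluating the edge equations at $x$, and taking the exterior derivative of the last display at $x$, we obtain
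\begin{equation}\label{eq:flat}
b_{ij}+\tau_i+\tau_j=0\ \text{ on every edge},\qquad d\omega(\xi,\zeta)=0\ \text{ for }\xi,\zeta\in\ker dw.
\end{equation}
By continuity, (\ref{eq:flat}) holds on all of $U$.

\emph{Step 2: integrating $\omega$ along slices.} We construct a smooth map $H:[0,1]\times U\to U$ such that $w(H(\theta,x))=w(x)$, $H(1,x)=x$, and $H(0,x)$ depends only on $w(x)$. If $0\in C$, the slices are boxes, and we contract each linearly to its center.

Suppose that $0\notin C$. The values of $w$ at points with $x_C\in\{0,1\}^C$ lie on finitely many closed hypersurfaces. Shrink $B$ to avoid them. Each slice in $U$ then contains a unique point $x^*$ whose coordinates in $C$ are equal. Their common value lies in $(0,1)$ and is smooth in $w$. Put $\tilde x=(1-\theta)x^*+\theta x$, and obtain $H(\theta,x)$ from $\tilde x$ by replacing each $\tilde x_k$, $k\in C$, by
\[
\frac{\tilde x_ke^s}{1-\tilde x_k+\tilde x_ke^s},
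\]
with $s$ chosen so that $\pi(H(\theta,x))=\pi(x)$. For $\theta=1$, we take $s=0$. For $\theta<1$, all these $\tilde x_k$ lie in $(0,1)$, so $s$ exists by the intermediate value theorem. In both cases $\tilde x_C\notin\{0,1\}^C$, so the $s$-derivative of $\pi$ is positive. Thus $s$ is unique and smooth in $(\theta,x)$.

Define $\psi(x)=\int_0^1\omega(\partial_\theta H(\theta,x))\,d\theta$. For $\xi\in\ker dw$, the homotopy formula gives
\[
d\psi(\xi)=\omega(\xi)-\omega(d_xH(0,x)\,\xi)+\int_0^1d\omega(d_xH\,\xi,\partial_\theta H)\,d\theta=\omega(\xi).
\]
Here $d_xH(0,x)\,\xi=0$, and the integral vanishes by (\ref{eq:flat}) because both arguments lie in $\ker dw$.

\emph{Step 3: a null function.} Let $\chi$ be a nonzero smooth function with compact support in $B$, or $\chi=1$ if $C=\{0,\dots,K\}$. Put $f_0=0$ and $f_1=\chi(w)e^\psi$, extended by zero to $\cX$. On $\ker dw$ we have $df_1=f_1\omega$, that is,
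\[
\sum_{i\in C}\Big(\frac{\partial_if_1}{\rho_i}-f_1\tau_i\Big)\rho_i\,dz_i=0.
\]
As $\xi$ ranges over $\ker dw$, the vector $(\rho_i\,dz_i(\xi))_{i\in C}$ ranges over all vectors with sum zero. The expression in parentheses is therefore the same for all $i\in C$. Call it $-f_2/2$. Then $t_i=f_1\tau_i$ for $i\in C$. By (\ref{eq:edge}) and (\ref{eq:flat}), $(\sD_i\sD_jf)_0=0$ on $\cX$ for every edge.

Choose one edge $\{i,j\}$, and use (\ref{eq:top}) to define $f_3,f_4,\dots$ so that $\sD_i\sD_jf=0$. For an adjacent edge $\{i,k\}$, the sequence $g=\sD_i\sD_kf$ has $g_0=0$ and $\sD_jg=0$. So $g=0$ by (\ref{eq:unique}). Since the graph is connected, $\sD^\alpha f=0$ for all $\alpha\in\cA$. Lemma \ref{lem:real} now gives a null function $u$ with $\partial_0u=f_1\not\equiv0$ on $\Sigma$. By Lemma \ref{lem:pert}, the MTE is not identified on $\Sigma\subset\cR$. \qed

\section{Proof of Theorem \ref{th:est}}

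Suppose that a regression function is $s$ times continuously differentiable near $x$, the conditional variance is bounded there, and the design density is bounded away from zero and infinity there. Then the local polynomial estimator of Section \ref{sec:est} estimates each derivative of order $j<s$ with error $O_p(n^{-(s-j)/(2s+K)})$ \citep{stone}. These conditions hold for $\pi$ in the full sample. They hold for $y_d$ in the subsample with $D=d$, because $0<\pi<1$. Hence all estimated derivatives have error $O_p(r_n)$, and $\hat{\mathbf A}-\mathbf A=O_p(r_n)$, where $\mathbf A=\mathbf A_N(x)$.

By Weyl's inequality, each singular value of $\hat{\mathbf A}$ is within $O_p(r_n)$ of the corresponding singular value of $\mathbf A$. With probability tending to one, truncation at $r_n^{1/2}$ therefore removes exactly those that correspond to zeros. On this event $\tilde{\mathbf A}$ has the rank of $\mathbf A$, and $\tilde{\mathbf A}-\mathbf A=O_p(r_n)$. The Moore--Penrose inverse is locally Lipschitz on matrices of fixed rank \citep{wedin}. So $\hat\ell-\ell=O_p(r_n)$, where $\ell$ is row $e_0$ of $\mathbf A^+$.

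Under R$(N)$, the unit row vector with index $e_0$ lies in the row space of $\mathbf A$, and $\mathbf A^+\mathbf A$ is the projection onto that space. Thus $\ell\mathbf A$ equals this unit vector, and $\ell$ defines an operator satisfying (\ref{eq:L}). The result follows from (\ref{eq:formula}). \qed

\end{document}
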